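# Oracle bounds for counterfactual density estimation via conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kim and Kennedy showed that a doubly robust kernel estimator of a counterfactual density matches, up to nuisance error, an oracle that sees every counterfactual outcome. We give a short, self-contained proof of this result under the original assumptions, including the pointwise expansion and the pointwise and integrated $L_q$ risk bounds. Apart from one term that does not involve the outcomes, the estimator is a signed mixture of conditional expectations of the oracle. Jensen's inequality then compares the two in all of these norms at once. The same comparison treats the plug-in $L_1$ effect and weak convergence to a Gaussian process. These last two results each need a hypothesis missing from the original statements, as we show by example.

## 1 Introduction

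A treatment can reshape the distribution of an outcome while leaving its mean unchanged. It is therefore useful to estimate the whole density $p_a$ of the potential outcome $Y^a$. An oracle who saw $Y^a$ for all $n$ subjects would use the ordinary kernel estimator
$$
\tilde p_{a,h}(y)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{y-Y_i^a}{h}\Big).
$$
In practice $Y^a$ is seen only for subjects who received treatment $a$. Robins and Rotnitzky (2001) proposed a doubly robust substitute $\hat p_{a,h}$ and conjectured that it attains the oracle's rate. Kim et al. (2018) proved this in their Theorem 3.1 and quantified it in their Theorems 3.2 and 3.3. We take this oracle property, in all three forms, as the main theorem of their paper.

Our argument is easiest to see in a trial that assigns treatment by a fair coin, with the outcome regression known. There
$$
\hat p_{a,h}=2\,\mathbb E(\tilde p_{a,h}\mid\text{covariates, treatments, outcomes in arm }a)-\mathbb E(\tilde p_{a,h}\mid\text{covariates, treatments}).
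$$
Conditioning cannot increase an expected norm. So the expected deviation of $\hat p_{a,h}$ from its mean is at most three times the oracle's, whatever the norm, kernel or bandwidth. General weights are handled by integrating over their level sets.

#### Relation to previous work

The usual proof splits the error into a sample average, an empirical process term and a product bias, and controls the second by a sample-splitting lemma (Chernozhukov et al., 2018; Kennedy et al., 2020). Kim et al. follow this route. They then bound moments of the true and estimated influence functions for the risk, and covering numbers for the uniform limit. We know of no shorter treatment of their risk bounds. Related estimators are studied by Kennedy et al. (2023) and Luedtke and Chung (2024). Recent versions of the same algebra appear in Zenati and Gretton (2026, Lemma C.1) and Souto and Diamantis (2026, Proposition 4.3).

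Several of our ingredients are classical. The product bias and the conditioning on covariates and treatments are standard for average effects (Wager, 2020). Our Lemma 2.1 is a conditional form of the contraction principle (Ledoux and Talagrand, 1991, Chapter 4). The closest idea we know is the transfer of limit theorems from complete data to inverse-weighted processes by multiplier inequalities (Saegusa and Wellner, 2013; Han and Wellner, 2021; see also Popov, 2026). The analysis of the oracle itself is textbook material (Devroye and Györfi, 1985; Tsybakov, 2009), and we reprove the parts we need.

#### Overview of contributions

First, we read Theorem 3.1 off one exact bias–variance formula, whose three terms give the three terms of the remainder. Second, we obtain Theorems 3.2 and 3.3 together from a direct comparison with the oracle. No moment of an influence function is bounded, so the ten auxiliary statements in Lemma C.1 and Claims C.1–C.2 of Kim et al. give way to one identity, one short lemma and the usual product bound. Third, the same lemma gives corrected forms of their Theorems 4.1 and 5.1, both of which fail as printed. Their Theorems 4.2 and 4.3 concern other estimators and are not treated here.

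Our theorems carry the same numbers as their counterparts in the revised arXiv version of Kim et al. Proofs are in the appendices, and the main theorem needs only Appendices A and B.

## 2 Preliminaries

### 2.1 Setup and Identification

We observe $n$ independent copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb R^k$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R^d$. Throughout we assume:

- **(C1)** $Y=Y^a$ on the event $\{A=a\}$.
- **(C2)** $A$ and $Y^a$ are independent given $X$.
- **(C3)** $\pi_a(X):=\mathbb P(A=a\mid X)\ge\varepsilon>0$.

We fix $a$ and omit it from subscripts unless both arms are involved. Let $\nu_x$ be the law of $Y$ given $X=x$ and $A=a$. Given all the pairs $(X_i,A_i)$, the $Y_i^a$ are independent with laws $\nu_{X_i}$.

Let $K$ be bounded and integrable with $\int K=1$, and write $K_{h,y}(v)=h^{-d}K((y-v)/h)$. Put
$$
V_y=K_{h,y}(Y^a),\qquad \mu_y(x)=\int K_{h,y}\,d\nu_x,\qquad p_h(y)=\mathbb EV_y .
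$$
Then $\mathbb E(V_y\mid X,A)=\mu_y(X)$. With $\mathbb P_n$ denoting the sample average, the oracle is $\tilde p_h(y)=\mathbb P_nV_y$. Its stochastic error is
$$S=\tilde p_h-p_h .$$

**Notation.** We write $\|\cdot\|_q$ for the $L_q(\mathbb P)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_\infty$ for the supremum norm. Lebesgue norms in $y$ are written $\|\cdot\|_{L_s}$. As in Kim et al., expectations are conditional on the sample used to fit the nuisance functions. By Markov's inequality, a bound on a conditional root mean square is also an $O_{\mathbb P}$ bound. All functions are jointly Borel, so the suprema below are universally measurable.

### 2.2 Weighted Residuals as Conditional Expectations

By a *loss* we mean a seminorm $N(g)$ of one of the forms
$$
\|g\|_{L_s}\ \ (1\le s<\infty),\qquad \sup_{y\in E}|g(y)|,\qquad \sup_{(y,y')\in E}|g(y)-g(y')|,
$$
with $E$ a Borel set, possibly a single point. For each of these, $N$ of an integral is at most the integral of $N$.

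For a bounded weight $u=u(X,A)$ define
$$
T_u(y)=\mathbb P_n\{u\,(V_y-\mu_y)\}.
$$
For a set $C$ of values of $(X,A)$, let $\mathcal F_C$ be the $\sigma$-field that reveals every $(X_i,A_i)$ and reveals $Y_i^a$ exactly when $(X_i,A_i)\in C$.

**Lemma 2.1.** *For every bounded weight $u$,*
$$
T_u=\int_0^{\|u\|_\infty}\Big\{\mathbb E\big(S\mid\mathcal F_{\{u>t\}}\big)-\mathbb E\big(S\mid\mathcal F_{\{u<-t\}}\big)\Big\}\,dt. \tag{1}
$$
*Consequently $\|N(T_u)\|_q\le2\|u\|_\infty\|N(S)\|_q$ for every loss $N$ and every $q\ge1$.*

## 3 Counterfactual Density Estimation

### 3.1 The Estimator and Its Asymptotic Properties

Given estimators $\hat\pi$ and $\hat\mu_y$, set
$$
w=\frac{\mathbf 1(A=a)}{\pi(X)},\qquad \hat w=\frac{\mathbf 1(A=a)}{\hat\pi(X)},\qquad \delta_y=\hat\mu_y-\mu_y .
$$
The estimator and its uncentered influence function are
$$
\hat p_h(y)=\mathbb P_n\big[\hat w\{K_{h,y}(Y)-\hat\mu_y\}+\hat\mu_y\big],\qquad f_y=w\{K_{h,y}(Y)-\mu_y\}+\mu_y .
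$$
The assumptions of Kim et al. are:

- **(A1)** $K$ is bounded and has bounded support.
- **(A2)** $M:=1+\|1/\hat\pi\|_\infty$ is finite.
- **(A3)** $\hat\pi$ and $\hat\mu_y$ are fitted on an independent sample.

As in their proofs, constants may depend on $M$, which is understood to stay bounded as $n$ grows. Note that
$$
|1-\hat w|\le M,\qquad |\hat w-w|\le (M/\varepsilon)\,|\hat\pi-\pi|. \tag{2}
$$

By (C1) we may replace $K_{h,y}(Y)$ by $V_y$ in both definitions. Hence $\tilde p_h$, $\mathbb P_nf$ and $\hat p_h$ equal $\mathbb P_n\mu$ plus $T_1$, $T_w$ and $T_{\hat w}+B$ respectively, where
$$
B(y)=\mathbb P_n\{(1-\hat w)\delta_y\}.
$$
Subtracting gives
$$
\hat p_h=\mathbb P_nf+T_{\hat w-w}+B=\tilde p_h+T_{\hat w-1}+B. \tag{3}
$$

**Theorem 3.1.** *Assume (A1)–(A3) and $p\le p_{\max}<\infty$. Then*
$$
\hat p_h(y)-p(y)=(\mathbb P_n-\mathbb P)f_y+p_h(y)-p(y)+O_{\mathbb P}\big(\|\delta_y\|\,\|\hat\pi-\pi\|+R_{h,n}\big),
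$$
*where*
$$
R_{h,n}=\begin{cases}\dfrac{\|\hat\pi-\pi\|_\infty}{\sqrt{nh^d}}+\dfrac{\|\delta_y\|}{\sqrt n}&\text{if $h$ varies with $n$},\\[2ex] \dfrac{\|\hat\pi-\pi\|+\|\delta_y\|}{\sqrt n}&\text{if $h$ is fixed.}\end{cases}
$$

### 3.2 Risk Bounds

Apply Lemma 2.1 with $u=\hat w-1$ to the second form of (3). For every loss $N$, every $q\ge1$, and all $n$ and $h$, we obtain the oracle inequality
$$
\|N(\hat p_h-p_h)\|_q\le(1+2M)\,\|N(\tilde p_h-p_h)\|_q+\|N(B)\|_q. \tag{4}
$$
It remains to insert the risk of an ordinary kernel estimator.

Let $\beta,L>0$ and let $l$ be the largest integer strictly below $\beta$. Write $\mathcal P(s,\beta,L)$ for the $l$ times differentiable densities on $\mathbb R^d$ such that
$$
\|D^\alpha p(\cdot+t)-D^\alpha p\|_{L_s}\le L|t|_1^{\beta-l}\qquad\text{for all }|\alpha|=l,\ t\in\mathbb R^d .
$$
This is the Hölder class for $s=\infty$ and the Nikol'skii class for finite $s$. The kernel has *order $l$* if $\int v^\alpha K(v)\,dv=0$ for $1\le|\alpha|\le l$. For $2\le q<\infty$ put
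$$
r_n(y)=n^{-q/2}\|\delta_y\|_q^q+\|\delta_y\|^q\,\|\hat\pi-\pi\|^q .
$$
In the next two theorems the implied constants depend only on $q,d,\beta,L,K$ and $M$, and on the constants in the choice of $h$ where one is made. In particular they are uniform in $y$ and $p$.

**Theorem 3.2.** *Assume (A1)–(A3), with $K$ of order $l$ and $p\in\mathcal P(\infty,\beta,L)$. For all $y$ and all $h>0$,*
$$
\|\hat p_h(y)-p(y)\|_q^q\lesssim(nh^d)^{1-q}+(nh^d)^{-q/2}+h^{q\beta}+r_n(y).
$$
*For $h\asymp n^{-1/(2\beta+d)}$ the bound becomes $n^{-q\beta/(2\beta+d)}+r_n(y)$.*

**Theorem 3.3.** *Assume (A1)–(A3), with $K$ of order $l$ and $p\in\mathcal P(q,\beta,L)$. For all $h>0$,*
$$
\mathbb E\int|\hat p_h-p|^q\,dy\lesssim(nh^d)^{1-q}+(nh^d)^{-q/2}+h^{q\beta}+\int r_n(y)\,dy.
$$
*For $h\asymp n^{-1/(2\beta+d)}$ the bound becomes $n^{-q\beta/(2\beta+d)}+\int r_n(y)\,dy$.*

**Remark 3.1.** In the notation of Kim et al., $r_n(y)=R_{1,n}^q$ and $\int r_n=R_{2,n}^q$. Their proofs end with these terms, although their statements omit the exponent. Our bounds imply the printed ones whenever $R_{j,n}$ is bounded. Otherwise the exponent is needed, as one sees by rescaling $\delta_y$. Their further hypothesis $\|p\|_{L_{q/2}}<\infty$ in Theorem 3.3 holds automatically (Lemma A.2).

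## 4 Density Effect based on the $L_1$ Distance

Let $\psi=\|p_1-p_0\|_{L_1}$ and $\hat\psi=\|\hat p_{1,h}-\hat p_{0,h}\|_{L_1}$. The $L_1$ risk of the oracle depends on the tails of $p_a$, through
$$
J_{a,h}=\int\Big\{\int K(v)^2p_a(y-hv)\,dv\Big\}^{1/2}dy .
$$

**Theorem 4.1.** *Under (A1)–(A3),*
$$
\|\hat\psi-\psi\|\lesssim\sum_a\Big\{\frac{J_{a,h}}{\sqrt{nh^d}}+\|p_{a,h}-p_a\|_{L_1}+\big(n^{-1/2}+\|\hat\pi_a-\pi_a\|\big)\int\|\delta_{a,y}\|\,dy\Big\}.
$$
*If $\mathbb E|Y^a|^\gamma<\infty$ for some $\gamma>d$, then $\sup_{h\le1}J_{a,h}<\infty$.*

Kim et al. state this without the factor $J_{a,h}$. Their proof uses $\int\sqrt{p_a}\le1$, but this integral may be infinite.

**Proposition 4.1.** *The bound in Theorem 4.1 can fail if $J_{a,h}$ is replaced by a constant, even one that depends on the distribution.*

## 5 Uniform Inference

Fix $h$, and assume the following for both arms.

- **(B1)** There are $C,\kappa$ such that, for every probability measure $Q$ and $0<t<1$, the class $\{K_{h,y}:y\in\mathbb R^d\}$ is covered by at most $Ct^{-\kappa}$ balls of $L_2(Q)$ radius $t$ centered in the class.
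- **(A4′)** The quantities $\|\hat\pi-\pi\|_\infty$, $\sup_y\|\delta_y\|_\infty$ and $\sqrt n\,\|\hat\pi-\pi\|\sup_y\|\delta_y\|$ tend to zero.

These are the conditions of Kim et al., read uniformly in $y$. They write the first two limits as $r\sqrt{\log(1/r)}\to0$, which for small $r$ is the same as $r\to0$. We argue along a fixed sequence of training samples. If (A4′) holds only in probability, the unconditional limit theorems follow by passing to subsequences.

Let $\mathbb G$ be the centered Gaussian process on $\{0,1\}\times\mathbb R^d$ with covariance $\operatorname{cov}(f_{a,y},f_{a',y'})$. We write $\rightsquigarrow$ for weak convergence to a tight limit in $\ell^\infty(\{0,1\}\times\mathbb R^d)$.

**Theorem 5.1.** *Assume (A2), (A3), (A4′) and (B1).*

*(i) $\sqrt n(\hat p_{a,h}-p_{a,h}-B_a)\rightsquigarrow\mathbb G$.*

*(ii) $\sqrt n(\hat p_{a,h}-p_{a,h})\rightsquigarrow\mathbb G$ if and only if $\sqrt n\sup_{a,y}|B_a(y)|\to0$ in probability.*

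*(iii) The condition in (ii) holds if $\hat\mu_{a,y}(x)=\int K_{h,y}\,d\hat\nu_{a,x}$ for signed kernels $\hat\nu_{a,x}$ whose total variation is bounded uniformly in $x$ and $n$.*

Part (iii) covers integration against an estimated conditional density. It also covers local averaging of $K_{h,y}(Y)$ with weights that do not depend on $y$.

Kim et al. assert the convergence in (ii) with no further condition. Their covering argument (Claim E.1) leaves out the variation of the regression functions in $y$, and this cannot be repaired in general.

**Proposition 5.1.** *Conditions (A1)–(A3), (A4′) and (B1) can all hold while $\sqrt n\sup_y|\hat p_h(y)-p_h(y)|\to\infty$ in probability.*

## 6 Discussion

Identity (3) separates the two sources of error. The outcomes enter only through the oracle and its conditional expectations, so bounds for ordinary kernel estimators carry over with a constant factor. The error of the outcome regression enters only through $B$. Sample splitting controls $B$ at each $y$, which suffices for pointwise and integrated risks. A supremum over $y$ also requires some regularity of $y\mapsto\hat\mu_y$.

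## Appendix A: Useful Lemmas

**Proof of Lemma 2.1.** Conditioning on $\mathcal F_C$ keeps $V_y$ for the subjects in $C$ and replaces it by $\mu_y$ for the others. Thus
$$
\mathbb E(S\mid\mathcal F_C)=T_{\mathbf 1_C}+\mathbb P_n\mu-p_h .
$$
This holds for all $y$ simultaneously, the conditional expectation being integration of the hidden outcomes against the $\nu_{X_i}$. Since $u=\int_0^{\|u\|_\infty}\{\mathbf 1(u>t)-\mathbf 1(u<-t)\}\,dt$ and $T_u$ is linear in $u$, we get (1). Jensen's inequality gives $\|N(\mathbb E(S\mid\mathcal F_C))\|_q\le\|N(S)\|_q$, and Minkowski's inequality applied to (1) gives the bound. ∎

The other two lemmas are classical and involve no causal structure. The first is the inequality of Rosenthal (1970), for which we recall a known leave-one-out proof.

**Lemma A.1.** *For $q\ge2$ and $g\in L_q(\mathbb P)$, with constants depending only on $q$,*
$$
\|(\mathbb P_n-\mathbb P)g\|_q^q\lesssim n^{1-q}\|g\|_q^q+n^{-q/2}\|g\|^q\lesssim n^{-q/2}\|g\|_q^q .
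$$

*Proof.* Let $\xi_i$ be the centered summands, $U=\sum_i\xi_i$, $U'=U-\xi_1$ and $\phi(t)=t|t|^{q-2}$. Jensen's inequality gives $\mathbb E|U'|^{q-2}\le\|U'\|_q^{q-2}\le\|U\|_q^{q-2}$. By symmetry, independence and the mean value theorem,
$$
\|U\|_q^q=n\,\mathbb E\big[\xi_1\{\phi(U)-\phi(U')\}\big]\le C_q\,n\big(\|\xi_1\|^2\|U\|_q^{q-2}+\|\xi_1\|_q^q\big).
$$
One of the two terms on the right is at least half of the left side. Hence $\|U\|_q^q\lesssim(n\|\xi_1\|^2)^{q/2}+n\|\xi_1\|_q^q$. Divide by $n^q$ and use $\|\xi_1\|_r\le2\|g\|_r$. The second inequality of the lemma follows from $q\ge2$. ∎

**Lemma A.2.** *Let $K$ satisfy (A1) and have order $l$, and let $p\in\mathcal P(s,\beta,L)$ with $s\in\{q,\infty\}$. Then $\|p_h-p\|_{L_s}\lesssim h^\beta$. Moreover $(nh^d)^{1-q}+(nh^d)^{-q/2}$ bounds, up to a constant, $\sup_y\|S(y)\|_q^q$ if $s=\infty$, and $\int\|S(y)\|_q^q\,dy$ if $s=q$.*

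*Proof.* For $l\ge1$, the difference between $p(y+t)$ and its Taylor polynomial of degree $l$ at $y$ is
$$
\sum_{|\alpha|=l}\frac{l\,t^\alpha}{\alpha!}\int_0^1(1-\tau)^{l-1}\{D^\alpha p(y+\tau t)-D^\alpha p(y)\}\,d\tau .
$$
For $l=0$ it is $p(y+t)-p(y)$. In either case its $L_s$ norm is $\lesssim|t|_1^\beta$. Put $t=-hv$ and integrate against $K(v)\,dv$. The polynomial integrates to $p(y)$, which proves the bias bound.

The case $h=1$ gives $\|p\|_{L_s}\le\|p-K*p\|_{L_s}+\|K\|_{L_s}\lesssim1$. For $s=q$ it follows that $\int p^{q/2}\le\int(p+p^q)\lesssim1$. Finally,
$$
\mathbb E|V_y|^r=h^{-d(r-1)}\int|K(v)|^rp(y-hv)\,dv, \tag{5}
$$
and this function of $y$ has $L_m$ norm $\lesssim h^{-d(r-1)}\|p\|_{L_m}$. Apply Lemma A.1 to $g=V_y$. If $s=\infty$, use $(r,m)=(q,\infty)$ and $(2,\infty)$. If $s=q$, use $(r,m)=(q,1)$ and $(2,q/2)$. ∎

## Appendix B: Proofs for Section 3

We may assume that the claimed bounds are finite. Since $\mathbb E(1-\hat w\mid X)=(\hat\pi-\pi)/\hat\pi$, the Cauchy–Schwarz inequality and (2) give
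$$
|\mathbb EB(y)|\le M\|\hat\pi-\pi\|\,\|\delta_y\|,\qquad \operatorname{var}B(y)\le M^2\|\delta_y\|^2/n. \tag{6}
$$

**Proof of Theorem 3.1.** As $\mathbb Pf_y=p_h(y)$, identity (3) shows that the remainder is $T_{\hat w-w}(y)+B(y)$. Given the pairs $(X_i,A_i)$, the first term is centered and the second is constant. The mean square of the remainder is therefore exactly
$$
\{\mathbb EB(y)\}^2+\operatorname{var}B(y)+\frac1n\,\mathbb E\big\{(\hat w-w)^2\operatorname{var}(V_y\mid X)\big\}.
$$
The first two terms are bounded in (6). In the third, bound one of the two factors by its supremum. By (2) and (5), the two choices give
$$
\frac{M^2p_{\max}\int K^2}{\varepsilon^2}\cdot\frac{\|\hat\pi-\pi\|_\infty^2}{nh^d}
\qquad\text{and}\qquad
\frac{M^2\|K\|_\infty^2}{\varepsilon^2h^{2d}}\cdot\frac{\|\hat\pi-\pi\|^2}{n}.
$$
These are the cases of varying and fixed $h$. ∎

**Proof of Theorems 3.2 and 3.3.** Lemma A.1, (2) and (6) give $\|B(y)\|_q^q\lesssim r_n(y)$. So (4) with $N(g)=|g(y)|$ yields
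$$
\|\hat p_h(y)-p(y)\|_q^q\lesssim\|S(y)\|_q^q+|p_h(y)-p(y)|^q+r_n(y).
$$
Apply Lemma A.2, at the point $y$ for Theorem 3.2 and after integrating in $y$ for Theorem 3.3. If $h\asymp n^{-1/(2\beta+d)}$, then $nh^d\gtrsim1$, and so
$$(nh^d)^{1-q}\lesssim(nh^d)^{-q/2}\asymp h^{q\beta}\asymp n^{-q\beta/(2\beta+d)}.\qquad ∎$$

## Appendix C: Proofs for Section 4

**Proof of Theorem 4.1.** We have $|\hat\psi-\psi|\le\sum_a\|\hat p_{a,h}-p_a\|_{L_1}$. By (4) with the $L_1$ loss and Minkowski's integral inequality, each arm contributes at most
$$
(1+2M)\int\|S(y)\|\,dy+\int\|B(y)\|\,dy+\|p_h-p\|_{L_1}
$$
to $\|\hat\psi-\psi\|$. The first integral is at most $J_{a,h}/\sqrt{nh^d}$ by (5), and the second is bounded by (6). For the last claim, the Cauchy–Schwarz inequality gives
$$
J_{a,h}^2\le\int\frac{dy}{1+|y|^\gamma}\cdot\int K(v)^2\,\mathbb E\big(1+|Y^a+hv|^\gamma\big)\,dv .\qquad ∎
$$

**Proof of Proposition 4.1.** Take no covariates, a fair coin $A$, and the true nuisance functions. Let $Y^0=Y^1$ have density $p(y)=\tfrac14y^{-5/4}$ on $[1,\infty)$, so that $\psi=0$. Let $K=\mathbf 1_{[-1/2,1/2]}$ and $h=n^{-1/3}$. Since $p$ has bounded variation, the bias is $O(h)$. The bound without $J_{a,h}$ would thus give $\|\hat\psi\|=O(n^{-1/3})$.

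With $\sigma=2A-1$ we have $\hat p_{1,h}-\hat p_{0,h}=2\mathbb P_n\{\sigma(V-p_h)\}$, so
$$\hat\psi\ge2\|\mathbb P_n(\sigma V)\|_{L_1}-2|\mathbb P_n\sigma|.$$
Each observation with no other within distance $h$ contributes $1/n$ to the $L_1$ norm. An observation exceeds $n$ with probability $n^{-1/4}$. Given this, it has such a neighbor with probability at most $2nh\,p(n-1)\to0$. As $\mathbb E|\mathbb P_n\sigma|\le n^{-1/2}$, we get $\mathbb E\hat\psi\ge(2-o(1))n^{-1/4}$, a contradiction. ∎

## Appendix D: Proofs for Section 5

Here we use three standard facts from van der Vaart and Wellner (1996). Consider a suitably measurable class of functions $g$ bounded by $r$. Let $\mathcal N(t)$ be the supremum over $Q$ of its $L_2(Q)$ covering numbers, and suppose $I=\int_0^r\sqrt{1+\log\mathcal N(t)}\,dt$ is finite.

- **(F1)** $\big\|\sup_g|\sqrt n(\mathbb P_n-\mathbb P)g|\big\|\le CI$ for a universal $C$ (Theorem 2.14.1).
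- **(F2)** The process $\sqrt n(\mathbb P_n-\mathbb P)g$ is asymptotically equicontinuous in probability for the $L_2(\mathbb P)$ distance (Theorem 2.5.2).
- **(F3)** Bounded processes converge weakly to a tight limit if and only if they are asymptotically tight and their marginals converge. Given convergent marginals, asymptotic equicontinuity for a totally bounded semimetric implies asymptotic tightness (Theorems 1.5.4 and 1.5.7).

**Proof of Theorem 5.1.** (i) By (3),
$$
\hat p_h-p_h-B=(\mathbb P_n-\mathbb P)f+T_{\hat w-w},\qquad(\mathbb P_n-\mathbb P)f=S+T_{w-1}.
$$
By (B1) and (F1), $\sup_y|\sqrt nS(y)|$ has bounded second moment. Lemma 2.1, (2) and (A4′) then give $\mathbb E\sup_y|\sqrt n\,T_{\hat w-w}(y)|\to0$.

Let $N_\eta(g)=\sup\{|g(y)-g(y')|:\|V_y-V_{y'}\|<\eta\}$. The semimetric $\|V_y-V_{y'}\|$ is totally bounded by (B1). By (F2) and the second moment bound, $\lim_{\eta\to0}\limsup_n\mathbb EN_\eta(\sqrt nS)=0$. Lemma 2.1 gives
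$$
\mathbb EN_\eta\big(\sqrt n(\mathbb P_n-\mathbb P)f\big)\le(1+2/\varepsilon)\,\mathbb EN_\eta(\sqrt nS).
$$
So $\sqrt n(\mathbb P_n-\mathbb P)f$ is asymptotically equicontinuous in each arm. Its marginals converge jointly over both arms by the central limit theorem, and (F3) applies.

(ii) Sufficiency follows from (i) and Slutsky's lemma. Conversely, if the convergence holds, then $\sqrt nB$ is a difference of two asymptotically tight sequences and so is asymptotically tight. Its marginals tend to zero by (6) and (A4′). By (F3) it tends to zero in the supremum norm, in probability.

(iii) We pass covering numbers through an integral, as in Ghosal et al. (2000). The summand $g_y=(1-\hat w)\delta_y$ of $B$ has the form $g_y(z)=\int K_{h,y}\,dm_z$, where $m_z=(1-\hat w)(\hat\nu_x-\nu_x)$ has total variation at most a constant $c\ge1$. Given $Q$, let $Q'$ be $\int|m_z|\,dQ(z)$ normalized to mass one. (If this measure is zero, every $g_y$ vanishes $Q$-almost everywhere.) By Cauchy–Schwarz,
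$$
\|g_y-g_{y'}\|_{L_2(Q)}\le c\,\|K_{h,y}-K_{h,y'}\|_{L_2(Q')}.
$$
Hence $\{g_y\}$ has $\mathcal N(t)\le C(c/t)^\kappa$ for $t<1$, uniformly in $n$. It is bounded by $M\sup_y\|\delta_y\|_\infty\to0$, so (F1) gives $\sqrt n\sup_y|B-\mathbb EB|\to0$ in probability. Finally, $\sqrt n\sup_y|\mathbb EB|\to0$ by (6) and (A4′). ∎

**Proof of Proposition 5.1.** Let $X$ and $Y^0=Y^1$ be uniform on $[0,1]$ and let $A$ be a fair coin, all three independent. Take $\hat\pi=\pi=1/2$ and $K=\mathbf 1_{[-1/2,1/2]}$. Condition (B1) holds because intervals form a VC class.

Let $b_j(x)\in\{-1,1\}$ encode the $j$th binary digit of $x$. Define $\hat\mu_y=\mu_y+\delta_y$ by
$$
\delta_y(x)=n^{-1/4}b_j(x)\quad\text{for }y\in\Big(\frac1{j+1},\frac1j\Big],\ j\ge1,
$$
and $\delta_y=0$ for all other $y$. Then (A1)–(A3) and (A4′) hold.

The vectors $(b_j(X_1),\dots,b_j(X_n))$, $j\ge1$, are independent and uniform on $\{-1,1\}^n$. Almost surely every sign pattern occurs among them, including $(1-\hat w_1,\dots,1-\hat w_n)$. Therefore $\sqrt n\sup_y|B(y)|=n^{1/4}$ almost surely, and the claim follows from Theorem 5.1(i). ∎
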